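# The optimal trade-off between CZ depth and sampling complexity in equatorial-stabilizer shadow tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Equatorial-stabilizer shadow tomography estimates $n$-qubit observables of bounded Frobenius norm from an $n$-independent number of copies, using up to $n$ layers of controlled-$Z$ (CZ) gates. We determine what $k$ layers achieve, for every $k$. We consider nonadaptive, ancilla-free schemes in which each copy undergoes single-qubit gates, $k$ consecutive layers of long-range CZ gates, and single-qubit measurements. We construct such a scheme with an unbiased estimator of variance at most $Ce^{Cn/3^k}\,\mathrm{tr}(O_0^2)$ for every state and every observable $O$ with traceless part $O_0$. We also prove that every such scheme, with any post-processing, needs $\Omega(e^{cn/3^k}\varepsilon^{-2}\log(1/\delta))$ copies to estimate fidelities in the worst case to error $\varepsilon$ with failure probability $\delta$. The optimal depth for $n$-independent sampling complexity is therefore $\log_3n+\mathcal O(1)$. For large $n$, $\lceil\log_3n\rceil+4$ layers give variance at most $4\,\mathrm{tr}(O_0^2)$. The light cones of these circuits have optimal size, to leading order, among all nonadaptive, ancilla-free single-copy schemes.

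## I. Introduction

Predicting properties of a prepared quantum state is a basic step in testing a quantum device. Shadow tomography [2] does this without reconstructing the state. Random Clifford measurements estimate an observable $O$ with variance at most $3\,\mathrm{tr}(O_0^2)$ [3], so fidelities can be estimated from a number of copies independent of the qubit number $n$.

Park, Teo and Jeong [1] proved that a single stage of commuting CZ gates followed by Pauli measurements gives the same scaling. Their main theorem estimates $M$ observables from $\mathcal O(\max_j\mathrm{tr}(O_{j0}^2)\,\varepsilon^{-2}\log(2M/\delta))$ copies, with circuits of depth up to $n$ and $\Theta(n^2)$ gates. A noise-robust version appears in Ref. [9].

Much shallower circuits are known when noncommuting gates are allowed. Following Refs. [4,5], Cho, Oh and Kim [6] obtained an unbiased estimator of variance $\mathcal O(\mathrm{tr}(O_0^2))$ from two layers of Clifford blocks. Their circuits have light cones of about $4\log_2n$ qubits and depth $\mathcal O(\log n)$ on a line, or $\mathcal O(\log\log n)$ with long-range gates and ancillas. Yang and Zhu [7] reached the variance constant $3$ in depth about $92\log_2n$. Shallow ancilla-free designs are constructed in Ref. [8].

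For commuting CZ gates, the closest work is that of Zhang *et al.* [10]. They use random graphs of mean degree greater than $3\ln n$ in two complementary bases. Their main theorem bounds the bias for stabilizer-state observables and gives a subexponential variance bound. They also describe an unbiased variant. None of these results determines the number of copies needed at a given CZ depth.

In this work we determine that number, up to constants in the prefactor and the exponent. We allow one layer of single-qubit gates before the CZ stage of Ref. [1]. For nonadaptive, ancilla-free schemes with $k$ CZ layers and unrestricted connectivity, the optimal sampling complexity of fidelity estimation is
$$
\exp\!\big[\Theta(n/3^k)\big]\cdot\Theta\!\big(\varepsilon^{-2}\log(1/\delta)\big).
$$
The upper bound extends to all observables. In particular, the sampling bound of Ref. [1] holds at depth $\lceil\log_3n\rceil$ in place of $n$, and this depth is optimal up to an additive constant.

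We also prove three further resource bounds for nonadaptive, ancilla-free single-copy schemes.

- Our light-cone size, about $0.63\log_2n$, is optimal to leading order even among noncommuting circuits.
- Our gate count, $(\frac12+o(1))n\log_3n$, is optimal among Clifford schemes with one CZ stage.
- Without the initial single-qubit layer, $n$-independent sampling complexity requires $\Omega(n^2)$ CZ gates.

## II. Preliminaries

### A. Pauli operators and equatorial stabilizer states

Let $|P|$ be the weight of $P\in\{I,X,Y,Z\}^{\otimes n}$ and $|x|$ the Hamming weight of a bit string. We write $\|O\|^2=\mathrm{tr}(O^\dagger O)$ and $O_0=O-\mathrm{tr}(O)I/2^n$. The *correlation* of two strings is
$$
\mathrm{cor}(x,y)=\frac1n\sum_i(-1)^{x_i+y_i}.
$$
The letters $c,C$ denote positive universal constants.

A graph $G$ on $[n]$ and a vector $D\in\mathbb Z_4^n$ define the equatorial stabilizer state
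$$
|\phi_{G,D}\rangle=2^{-n/2}\sum_x \mathrm i^{\sum_iD_ix_i}(-1)^{\sum_{ij\in G}x_ix_j}|x\rangle .
$$
The states $\phi_{G,D+2p}$ with $p\in\{0,1\}^n$ form an orthonormal basis. It is measured by applying CZ on the edges of $G$ and measuring each qubit in the $X$ or $Y$ basis. If $D$ is uniform and the input is $\rho$, the recorded state $\phi=\phi_{G,D+2p}$ has density $2^n\langle\phi|\rho|\phi\rangle$ with respect to the law of $\phi_{G,D}$ [1].

### B. CZ measurements and classical shadows

A *CZ measurement* consists of single-qubit unitaries, then CZ gates on the edges of a graph, then a measurement of each qubit in some orthonormal basis. It has *depth $k$* if the CZ gates fit into $k$ layers of disjoint pairs. It is *Clifford* if the unitaries are Clifford and the bases are Pauli bases. No ancillas are used.

A *nonadaptive scheme* measures $N$ copies separately. Its settings may be random and correlated, but do not depend on the observables or on earlier outcomes. Post-processing is arbitrary. The scheme *estimates fidelities to accuracy $(\varepsilon,\delta)$* if, for every $\rho$ and every pure target $\Psi$, it returns $\langle\Psi|\rho|\Psi\rangle$ to within $\varepsilon$ with probability at least $1-\delta$.

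A *linear estimator of cost $K$* is a POVM $\{\Pi_o\}$ together with linear functionals $L_o$ such that
$$
\sum_oL_o(O)\Pi_o=O,\qquad \sum_o\mathrm{tr}(\rho\Pi_o)|L_o(O)|^2\le K\|O\|^2 \tag{1}
$$
for all states $\rho$ and all operators $O$, Hermitian or not. Applying it to $O_0$ and adding $\mathrm{tr}(O)/2^n$ gives an unbiased estimate of variance at most $K\|O_0\|^2$. The first identity in Eq. (1) is preserved by tensor products.

## III. Sparse equatorial-stabilizer shadow tomography

The *core measurement* on $n$ qubits has three steps.

1. Apply a product $V$ of independent, uniformly random single-qubit Cliffords.
2. Draw $k$ independent uniform perfect matchings, and delete each edge of the last one independently with probability $\frac12$. Let $G$ be the sum of the $k$ edge sets modulo 2. For odd $n$, add a dummy vertex and discard its edges.
3. Draw $D$ uniformly, measure in the corresponding equatorial basis, and record $(V,\phi)$.

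This is a Clifford CZ measurement of depth $k$ with at most $kn/2$ CZ gates. The thinned layer removes parity constraints that regular graphs would impose.

Set $\eta=n^{-1/4}$ and call $P$ *heavy* if $|P|\ge(\frac12-\eta)n$. Let $\mathcal W$ be the linear map that keeps the computational-basis matrix entries $(y,z)$ with
$$
|\mathrm{cor}(y,z)|\le\tfrac13+3\eta \tag{2}
$$
and sets all others to zero. It either keeps or annihilates each Pauli operator. For $|P|=w$, define
$$
\mu_w=2^n\Pr\big[\mathcal W\text{ keeps }VPV^\dagger,\text{ and }\pm VPV^\dagger\text{ stabilizes }\phi_{G,D}\big].
$$
By symmetry this depends only on $w$. For a combination $O=\sum_Po_PP$ of heavy Paulis, the *core estimator* is
$$
\widehat O=2^n\langle\phi|\mathcal W(V\widetilde OV^\dagger)|\phi\rangle,\qquad \widetilde O=\sum_P\frac{o_P}{\mu_{|P|}}P. \tag{3}
$$
Division by $\mu_w$ is the usual Pauli-diagonal inversion, as in Ref. [4]. Lemma 1 below shows that $\mu_w>0$ in the range where we use it.

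The estimator is unbiased. Fix a measurement basis. If $\pm VPV^\dagger$ lies in its stabilizer group, then $\langle\phi|VPV^\dagger|\phi\rangle$ is a measured eigenvalue with mean $\mathrm{tr}(\rho P)$. Otherwise it is zero.

Lighter Paulis are handled by rarely used extra branches. Let $O^{(w)}$ be the weight-$w$ part of $O$.

**Algorithm 1.** Choose each integer $0\le w<(\frac12-\eta)n$ with probability $n^{-2}$, and the heavy branch with the remaining probability.

- *Heavy branch.* Run the core measurement and evaluate Eq. (3) for the heavy part of $O$.
- *Branch $w>n/10$.* Run the core measurement on a uniformly random set $T$ of $2w$ qubits. Evaluate Eq. (3) on $T$ for the terms of $O^{(w)}$ supported in $T$, which are heavy there. Divide by $\pi_w=\binom{2w}{w}/\binom nw$.
- *Branch $w\le n/10$.* Measure, qubit by qubit, a uniformly random Pauli $P$ of weight $w$. Multiply its outcome by $3^w\binom nw o_P$.

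Output the result divided by the probability of the branch.

A fixed support of size $w$ lies in $T$ with probability $\pi_w$, so the output is unbiased. The settings do not depend on $O$.

## IV. Sampling-copy complexity

To treat small depths, we will run Algorithm 1 on several blocks of qubits. The key lemma therefore allows an additional register $E$, possibly entangled with the $n$ qubits, that carries a linear estimator of cost $K$. The coefficients in $O=\sum_PP\otimes O_P$ are then operators on $E$, and $L_o$ is applied to Eq. (3). If $E$ is absent, $K=1$.

**Lemma 1.** *Fix $\lambda\in(0,\frac13]$ and let $k\ge1+\log_3(n/\lambda)$. The following hold with error terms that depend only on $n$ and $\lambda$ and vanish as $n\to\infty$.*

*(i) $\mu_w\ge2-e^\lambda-o(1)$ for every heavy weight $w$.*

*(ii) For every state and every $O=\sum_{P\ \mathrm{heavy}}P\otimes O_P$,*
$$
\mathbb E|\widehat O|^2\le\big(3e^{3\lambda}+o(1)\big)K\|\widetilde O\|^2 .
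$$

The base 3 has a simple origin. When two states are measured in the same random Pauli bases, the correlation of the outcomes is very unlikely to exceed $\frac13+o(1)$ in modulus. As a result, each matching suppresses a local deviation from the dense-graph moments of Ref. [1] by a factor of about 3. There are $n$ places for such a deviation. Appendices A and B make this precise and prove the following theorem.

**Theorem 1 [Sampling complexity at CZ depth $k$].** *For all $n,k\ge1$ there is a random Clifford CZ measurement of depth $k$ with an unbiased estimator such that, for every state and every observable $O$,*
$$
\mathrm{Var}(\widehat O)\le Ce^{Cn/3^k}\,\mathrm{tr}(O_0^2).
$$
*Hence $M$ observables can all be estimated to within $\varepsilon$, with probability at least $1-\delta$, from*
$$
N=\mathcal O\!\left(e^{Cn/3^k}\,\frac{\max_j\mathrm{tr}(O_{j0}^2)}{\varepsilon^2}\log\frac{2M}\delta\right)
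$$
*copies. For fixed $\lambda\in(0,\frac13]$ and $k\ge1+\log_3(n/\lambda)$, Algorithm 1 satisfies, as $n\to\infty$,*
$$
\mathrm{Var}(\widehat O)\le(K_\lambda+o(1))\,\mathrm{tr}(O_0^2),\qquad K_\lambda=\frac{3e^{3\lambda}}{(2-e^\lambda)^2}.
$$

Since $K_{1/27}<3.7$, depth $\lceil\log_3n\rceil+4$ gives the constant $4$ for large $n$. If $k-\log_3n\to\infty$, the constant is $3+o(1)$, as in the random-Clifford bound of Ref. [3].

For the converse, we use the fact that a measurement which distinguishes two states well reveals little about their coherence. Let $\psi$ be a product of independent single-qubit states, either all Haar random or all uniform over the six Pauli eigenstates. Define
$$
\beta(\varphi)=2^{n/2}\,\mathbb E_\psi|\langle\psi|\varphi\rangle|\le1 .
$$

**Lemma 2.** *Suppose a nonadaptive scheme of orthonormal-basis measurements estimates fidelities to accuracy $(\varepsilon,\delta)$, with $\varepsilon\le\frac16$. Let $\beta_l$ be the maximum of $\beta$ over the $l$th basis, for either choice of $\psi$. Then*
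$$
144\,\varepsilon^2\sum_{l=1}^N\mathbb E\beta_l^2\ge\ln\frac1{4\delta}.
$$

Appendix C proves this lemma and shows that $\beta\le e^{-cn/3^k}$ at depth $k$. This gives the matching lower bound.

**Theorem 2 [Optimality at every CZ depth].** *Let $n,k\ge1$, $\varepsilon\le\frac16$ and $\delta\le\frac18$. Every nonadaptive scheme of depth-$k$ CZ measurements, Clifford or not, that estimates fidelities to accuracy $(\varepsilon,\delta)$ uses*
$$
N\ge c\,e^{cn/3^k}\,\varepsilon^{-2}\ln(1/\delta)
$$
*copies.*

At fixed accuracy, the least depth with $N=\mathcal O(1)$ is thus $\log_3n+\mathcal O(1)$. The least depth with $N=\mathrm{poly}(n)$ is $\log_3(n/\ln n)+\mathcal O(1)$.

## V. Resources for sparse equatorial measurements

Consider any $n$-qubit unitary $U$ followed by computational-basis readout. Say that output $i$ and input $j$ are *linked* if $U^\dagger AU$ fails to commute with $B$ for some operators $A$ on qubit $i$ and $B$ on qubit $j$. The *light-cone size* of $U$ is the largest number of links of any input or output. A depth-$k$ CZ measurement has light-cone size at most $k+1$.

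**Theorem 3 [Light cones, gate count and the initial layer].** *Suppose a nonadaptive scheme estimates fidelities to accuracy $(\varepsilon,\delta)$, with $\varepsilon\le\frac16$ and $\delta\le\frac18$. Put $N_0=\varepsilon^{-2}\ln(1/\delta)$, and let $w,k$ be positive integers.*

*(i) If it uses arbitrary ancilla-free unitaries of light-cone size at most $w$, then $N\ge cN_0\exp[cn/(3^ww^4)]$.*

*(ii) If it uses Clifford CZ measurements of any depth, each with at most $kn/2$ CZ gates, then $N\ge c\,9^{-k}N_0\exp[cn/(3^kk^2)]$.*

*(iii) If it uses CZ measurements with no initial single-qubit layer, each with at most $kn/2$ CZ gates, then $N\ge cN_0\exp(cn/k)$.*

The proof is in Appendix C. At fixed accuracy, parts (i) and (ii) show that even polynomial $N$ forces $w$ and $k$, respectively, to be at least $\log_3n-\mathcal O(\log\log n)$. Theorem 1 meets both bounds to leading order. Part (iii) shows that the linear depth and quadratic gate count of Ref. [1] are optimal in order when the initial layer is absent.

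## VI. Discussion

For nonadaptive, ancilla-free schemes with one CZ stage, the single parameter $n/3^k$ governs the worst-case cost of fidelity estimation. One layer of random single-qubit Cliffords lowers the necessary depth from linear to logarithmic.

The construction needs long-range gates. The constants in the two exponents differ, and the value of $n$ from which our proof yields the variance constant $4$ is very large. We make no claim about noise or about the classical time needed to evaluate Eq. (3). It remains open whether adaptive settings can beat Theorem 2.

## Appendix A: Sign averages over random matchings

Related averages over sparse graphs appear in Refs. [10–12].

Give each vertex $i$ a *label* $u_i$, an even-weight vector in $\mathbb F_2^4$ or in $\mathbb F_2^6$. A dummy vertex has label $0$. Define
$$
f(u)=\mathbb E_G(-1)^{\sum_{ij\in G}u_i\cdot u_j}=g(u)^{k-1}h(u).
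$$
Here $g$ is the average sign for one uniform perfect matching. The factor $h$ comes from the thinned layer. It is the probability that every edge of a uniform perfect matching joins orthogonal labels. Put $\alpha=10^{-6}$.

**Lemma 3.** *Fix $\theta>0$ and let $n$ be large.*

*(i) If labels $v,v'$ with $v\cdot v'=1$ each occur at least $\theta n$ times, then $h\le e^{-\theta^2n/2}$.*

*(ii) If labels $v_1,\dots,v_4$, not necessarily distinct, each occur at least $\theta n$ times and $(v_1+v_4)\cdot(v_2+v_3)=1$, then $|g|\le e^{-c(\theta)n}$ with $c(\theta)>0$.*

*(iii) Let $u_i=(\omega_i,\omega_i+e_i)$, where $e_i\ne0$ at exactly $j$ vertices and $1\le j\le\alpha n$. Suppose $|n^{-1}\sum_l(-1)^{e_i\cdot\omega_l}|\le b\le1$ at each such vertex $i$. Then $|g|\le[b+8(j/n)^{1/3}]^j$.*

*Proof.* (i) Labels have even weight, so $v\ne v'$. Reveal the partners of unmatched vertices labelled $v$, one at a time. This takes at least $\theta n/2$ steps. Until a vertex labelled $v'$ is hit, each step hits one with probability at least $\theta$.

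(ii) Order the vertices at random. Match each of the first $\lfloor\theta n/8\rfloor$ groups of four internally at random, and pair the other vertices consecutively. The resulting matching is uniform. Given the earlier groups, a group carries $(v_1,v_2,v_3,v_4)$ with probability at least $(\theta/4)^4$. In that case the matchings $\{12,34\}$ and $\{13,24\}$ have opposite signs, so the average over its three matchings has modulus $\frac13$. Hence
$$
|g|\le[1-\tfrac23(\theta/4)^4]^{\lfloor\theta n/8\rfloor}.
$$

(iii) Call these $j$ vertices *defects*, and set $\tau=(j/n)^{1/3}\le0.01$. An edge between nondefects has sign $1$. An edge from a defect $i$ to a nondefect $l$ has sign $(-1)^{e_i\cdot\omega_l}$. The probability of exactly $r$ edges between defects is at most
$$
\binom j{2r}\frac{(2r-1)!!}{(n-j)^r}\le\binom j{2r}\tau^{2r}.
$$

Condition on these edges. Generate the partners of the other $j-2r$ defects by drawing successive disjoint random sets $S_i$ of $s=\lceil\tau^{-2}\rceil$ nondefects, and then one uniform element of each set. The modulus of the conditional average sign is at most $\mathbb E\prod_i|m_i|$, where $m_i$ is the mean of $(-1)^{e_i\cdot\omega_l}$ over $l\in S_i$.

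The pool from which $S_i$ is drawn omits at most $j(s+1)\le2\tau n$ vertices and may include the dummy. Its mean therefore has modulus at most $(b+3\tau)/(1-2\tau)\le b+6\tau$. The standard deviation of $m_i$ is at most $s^{-1/2}\le\tau$. Thus $\mathbb E|m_i|\le b+7\tau$ given any earlier sets, and
$$
|g|\le\sum_r\binom j{2r}\tau^{2r}(b+7\tau)^{j-2r}\le(b+8\tau)^j.\qquad\square
$$

Let $\kappa=\log_3(n/\lambda)\le k-1$. For $r\in\{1,3\}$ define
$$
R_r(b)=\sum_{0\le j\le\alpha n}\binom njr^j\min\{1,b+8(j/n)^{1/3}\}^{j\kappa}.
$$
For large $n$,
$$
R_r(b)\le\begin{cases}e^{r\lambda}+o(1),&b\le\frac13+3\eta,\\ \exp(3n^{0.3}),&b\le0.36,\\ \exp(2\cdot10^{-5}n),&b\le1.\end{cases} \tag{A1}
$$
The last case follows from $R_r\le(3e/\alpha)^{\alpha n}$. In the middle case the base is at most $0.44$, and $0.44^\kappa\le n^{-0.7}$.

In the first case, the base for $j\le\sqrt n$ is at most $\frac13+\mathcal O(n^{-1/6})$, and its $\kappa$th power is at most $(1+o(1))\lambda/n$. These terms sum to at most $e^{r\lambda}+o(1)$. A term with $j>\sqrt n$ is at most $(3en^{0.3}/j)^j\le(3en^{-0.2})^j$, so the remaining terms sum to $o(1)$.

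**Lemma 4.** *Let $\rho,\sigma$ be $n$-qubit states and $V$ a uniform product of single-qubit Cliffords. Given $V$, let $x,y$ be independent computational-basis outcomes of $V\rho V^\dagger$ and $V\sigma V^\dagger$. Then, for $\xi>0$,*
$$
\Pr[\,|\mathrm{cor}(x,y)|>\tfrac13+\xi\,]\le2e^{-\xi^2n/2}.
$$

*Proof.* For $0\le t\le1$, the standard relation between Pauli weights and subsystem purities [13] gives
$$
\sum_Pt^{|P|}\mathrm{tr}(\rho P)^2=\sum_{A\subseteq[n]}(2t)^{|A|}(1-t)^{n-|A|}\mathrm{tr}(\rho_A^2)\le(1+t)^n .
$$
The single-qubit twirl maps $Z\otimes Z$ to $(X\otimes X+Y\otimes Y+Z\otimes Z)/3$. By Cauchy–Schwarz and then Hoeffding's lemma,
$$
\begin{aligned}
\mathbb Ee^{sn\,\mathrm{cor}(x,y)}&=\cosh^n\!s\sum_P\Big(\frac{\tanh s}3\Big)^{|P|}\mathrm{tr}(\rho P)\,\mathrm{tr}(\sigma P)\\
&\le\big(\cosh s+\tfrac13|\sinh s|\big)^n\le e^{n(|s|/3+s^2/2)}.
\end{aligned}
$$
Apply Markov's inequality with $s=\pm\xi$. $\square$

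## Appendix B: Estimation-variance analysis

Let $\mathsf H$ be the binary entropy in nats. Put $c_0=\alpha^2/800$, and fix $\gamma\in(0,\alpha]$ with $3\mathsf H(20\gamma)\le c_0/2$. A label is *frequent* if it occurs at least $\gamma n$ times. We take $n$ large enough that $\frac13+3\eta\le0.36$. Then Eq. (2) implies
$$
n/4\le|y+z|\le3n/4. \tag{B1}
$$

### 1. Proof of Lemma 1(i)

Write $VPV^\dagger\propto X^aZ^{a'}$. The weight $|a|$ is binomial with parameters $w$ and $\frac23$. For heavy $w$, the mean of $1-2|a|/n$ lies in $[-\frac13,\frac13+\frac43\eta]$. By Hoeffding's inequality, $\mathcal W$ keeps $VPV^\dagger$ with probability $1-o(1)$. Fix such a $V$.

Let $A$ be the adjacency matrix of $G$ with diagonal $D\bmod2$. Up to phases, the stabilizers of $\phi_{G,D}$ are the operators $X^aZ^{Aa}$. Fourier expansion and averaging over the diagonal give
$$
2^n\Pr[Aa=a']=\sum_{q:\ q_ia_i=0\ \forall i}(-1)^{q\cdot a'}f(u),\qquad u_i=(0,a_i;\,q_i,a_i+q_i),
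$$
because $u_i\cdot u_j=a_iq_j+q_ia_j$.

The term $q=0$ equals $1$. By Lemma 3(iii) with $b=|1-2|a|/n|$ and Eq. (A1), the terms with $1\le|q|\le\alpha n$ have total modulus at most $e^\lambda-1+o(1)$.

Now let $|q|>\alpha n$. The labels $v_1,v_2$ belonging to $(a_i,q_i)=(1,0)$ and $(0,1)$ are nonorthogonal, and each occurs at least $\alpha n$ times.

- If the zero label is frequent, Lemma 3(ii) applies with $v_3=v_4=0$. These terms total at most $2^ne^{-c(\gamma)n\kappa}=o(1)$.
- At most $e^{\mathsf H(\gamma)n}$ strings $q$ remain. By Lemma 3(i), each contributes at most $e^{-c_0n}$, so they also total $o(1)$.

Hence $2^n\Pr[Aa=a']\ge2-e^\lambda-o(1)$. $\square$

### 2. Proof of Lemma 1(ii)

Let $B=\mathcal W(V\widetilde OV^\dagger)$. Define operators on $E$ by $B_{yz}=\langle y|B|z\rangle$ and $\rho_{xx'}=\langle x|V\rho V^\dagger|x'\rangle$, and put $p(x)=\mathrm{tr}\rho_{xx}$.

Expand $\mathbb E|\widehat O|^2$ in the computational basis, as in the third-moment calculation of Ref. [1]. The average over $D$ retains the tuples with
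$$
u_i=(x_i,y_i,z'_i;\ x'_i,y'_i,z_i)\in\Omega\quad\text{for all }i,
$$
where $\Omega$ consists of the 20 vectors whose two halves have equal weight. Therefore
$$
\mathbb E|\widehat O|^2=\mathbb E_V\sum_{u\in\Omega^n}f(u)\sum_o\mathrm{tr}(\Pi_o\rho_{xx'})L_o(B_{yz})\overline{L_o(B_{y'z'})}.
$$
Positivity gives $|\mathrm{tr}(\Pi_o\rho_{xx'})|^2\le\mathrm{tr}(\Pi_o\rho_{xx})\mathrm{tr}(\Pi_o\rho_{x'x'})$. Cauchy–Schwarz and Eq. (1) then yield
$$
\mathbb E|\widehat O|^2\le K\,\mathbb E_V\sum_{u\in\Omega^n}|f(u)|\,t(u),\qquad t(u)=\sqrt{p(x)p(x')}\,\|B_{yz}\|\|B_{y'z'}\|. \tag{B2}
$$
The measure $\nu(x,y,z)=p(x)\|B_{yz}\|^2$ has total mass at most $\|\widetilde O\|^2$, and
$$
t(u)^2=\nu(x,y,z)\,\nu(x',y',z')=\nu(x',y,z)\,\nu(x,y',z'). \tag{B3}
$$

Call a partition of the six strings into pairs *admissible* if neither $\{y,z\}$ nor $\{y',z'\}$ is a pair. For an admissible pairing, one of the two splittings into triples in Eq. (B3) separates every pair. Indeed, if the first splitting fails, then $x$ is paired with $y$ or $z$, and $x'$ is paired with $y'$ or $z'$. The second splitting then works.

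Write $\omega,\omega'$ for the two triples of that splitting, with partners listed in the same order. Reordering the six strings does not change $f$.

**Near tuples.** Call $u$ *near* if, for some bijection between $\{x,y,z'\}$ and $\{x',y',z\}$, all three pairs agree outside a common set of at most $\alpha n$ positions. If $t(u)\ne0$, Eq. (B1) forces this pairing to be admissible. Exactly three bijections are admissible.

Fix one of them. Each difference $e_i=\omega_i+\omega'_i$ has even weight, so it has three possible nonzero values. Lemma 3(iii) applies with $b(\omega)$, the largest modulus of the three correlations within $\omega$. For fixed $\omega$, the sum of $|f|$ over $\omega'$ is thus at most $R_3(b(\omega))$. The same holds with the triples exchanged.

Bounding the geometric mean in Eq. (B3) by the arithmetic mean gives
$$
\sum_{u\ \mathrm{near}}|f(u)|\,t(u)\le3\sum_\omega\nu(\omega)R_3(b(\omega)). \tag{B4}
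$$

On the support of $\nu$, Eq. (2) bounds $\mathrm{cor}(y,z)$. The $(x,y)$ marginal of $\nu$ is at most
$$
p(x)\,\langle y|V\,\mathrm{tr}_E(\widetilde O\widetilde O^\dagger)\,V^\dagger|y\rangle .
$$
The $(x,z)$ marginal obeys the same bound with $\widetilde O^\dagger\widetilde O$. Lemma 4 therefore gives
$$
\mathbb E_V\,\nu\{b>\tfrac13+\xi\}\le4e^{-\xi^2n/2}\|\widetilde O\|^2\qquad(\xi\ge3\eta).
$$
By Eq. (A1), the average of Eq. (B4) over $V$ is at most $3\|\widetilde O\|^2$ times
$$
e^{3\lambda}+o(1)+4e^{3n^{0.3}-4.5\sqrt n}+4e^{(2\cdot10^{-5}-3\cdot10^{-4})n}=e^{3\lambda}+o(1).
$$

**Other tuples.** Up to adding the all-ones vector, an element of $\Omega$ is either $0$ or a pair $(\mathbf e_a;\mathbf e_b)$ of unit vectors. Two such pairs are orthogonal exactly when $a=a'\Leftrightarrow b=b'$. A pairwise orthogonal subset of $\Omega$ thus defines a partial bijection. Extending it gives one bijection under which the two halves of each of its elements agree.

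If $u$ is not near, the labels that occur at least $\alpha n/20$ times therefore cannot be pairwise orthogonal. Lemma 3(i) gives $|f(u)|\le e^{-c_0n}$. We distinguish two cases.

First, suppose four frequent labels satisfy the hypothesis of Lemma 3(ii). Since $t(u)\le\|\widetilde O\|^2$, all such tuples together contribute at most
$$
20^ne^{-c(\gamma)n\kappa}\|\widetilde O\|^2=o(1)\|\widetilde O\|^2 .
$$

Otherwise, the differences of frequent labels span a self-orthogonal subspace of $\mathbb F_2^6$. The maximal such subspaces correspond to the 15 Lagrangian planes of the four-dimensional symplectic space of even-weight vectors modulo the all-ones vector. Each of the 15 pairings of the coordinates gives a different one, namely the vectors constant on its pairs. So there are no others.

Consequently, for some pairing of the six strings, the sum of each pair is constant outside at most $20\gamma n$ positions. If $t(u)\ne0$, Eq. (B1) shows that this pairing is admissible. There are at most $15(2e^{\mathsf H(20\gamma)n})^3$ choices of the pairing and its three sums. For each choice, $\omega$ and $\omega'$ determine each other, so Eq. (B3) and Cauchy–Schwarz give $\sum t(u)\le\|\widetilde O\|^2$. These tuples contribute at most $120e^{-c_0n/2}\|\widetilde O\|^2$.

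Inserting the three contributions into Eq. (B2) proves the lemma. $\square$

### 3. Proof of Theorem 1

Keep the register $E$. The second moment of Algorithm 1 is the sum of the branch second moments, each divided by the probability of its branch.

The heavy branch has probability at least $1-1/n$. By Lemma 1, it contributes at most $(K_\lambda+o(1))K$ times the squared norm of the heavy part.

In branch $w>n/10$, the operator estimated on $T$ and $E$ has mean squared norm $\pi_w2^{2w-n}\|O^{(w)}\|^2$. Lemma 1 applies on $T$, since $n/5<|T|\le n$. The second moment is therefore at most $\mathcal O(K)\|O^{(w)}\|^2$ times
$$
\frac{2^{2w-n}}{\pi_w}=\frac{4^w}{\binom{2w}w}\cdot\frac{\binom nw}{2^n}\le(n+1)e^{-2\sqrt n}.
$$

In branch $w\le n/10$, the second moment is at most
$$
3^w\binom nw2^{-n}K\|O^{(w)}\|^2\le2^{-0.3n}K\|O^{(w)}\|^2 .
$$

The last two prefactors remain $o(1)$ after multiplication by $n^2$, and the parts of $O$ are orthogonal. So Algorithm 1, combined with the estimator on $E$, has cost $(K_\lambda+o(1))K$. This proves the last statement of the theorem.

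For general $k$, note that $K_{1/3}<23$. There is thus a constant $n_0$ such that adjoining a block of $m$ qubits, with $n_0\le m\le3^{k-2}$, multiplies the cost by at most $23$. Adjoining one qubit multiplies the cost by at most $2$: measure a uniformly chosen $P\in\{I,X,Y,Z\}$ and output $4L_o(O_P)$ times the outcome.

If $3^{k-2}<n_0$, treat every qubit separately, at cost $2^n\le\exp(9n_0n/3^k)$. Otherwise use blocks of $3^{k-2}$ qubits and one remainder block, whose qubits are treated separately if there are fewer than $n_0$ of them. The cost is at most $2^{n_0}23^{1+9n/3^k}$.

The bound on $N$ follows by median-of-means estimation [3]. $\square$

## Appendix C: Proofs of the lower bounds

### 1. Proof of Lemma 2

Let $\chi_0,\chi_1$ be independent random product states of $n-1$ qubits, with the same single-qubit law as $\psi$. Set $|\psi_b\rangle=|b\rangle|\chi_b\rangle$ and
$$
\rho_s=\tfrac12\big(|\psi_0\rangle\langle\psi_0|+|\psi_1\rangle\langle\psi_1|\big)+s\big(|\psi_0\rangle\langle\psi_1|+|\psi_1\rangle\langle\psi_0|\big).
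$$
For $|s|\le\frac12$ this is a state, and its fidelity with $(|\psi_0\rangle+|\psi_1\rangle)/\sqrt2$ is $\frac12+s$.

The scheme therefore distinguishes $\rho_{3\varepsilon}$ from $\rho_0$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [14] says that the two errors sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the relative entropy between the two laws of the data. Hence $\mathrm{KL}\ge\ln(1/(4\delta))$.

For one basis $\{\varphi\}$, put $a_b=\langle\varphi|\psi_b\rangle$. The relative entropy is at most the chi-squared divergence, which is at most
$$
\sum_\varphi\frac{(6\varepsilon|a_0a_1|)^2}{(|a_0|^2+|a_1|^2)/2}\le36\varepsilon^2\sum_\varphi|a_0||a_1| .
$$
A random single-qubit state $\chi$ and a nonzero $v\in\mathbb C^2$ satisfy
$$
\mathbb E|\langle\chi|v\rangle|\ge\mathbb E|\langle\chi|v\rangle|^2/\|v\|=\|v\|/2 .
$$
Applied to the partial inner product $v=\langle\chi_b|\varphi\rangle$, this gives $\mathbb E|a_b|\le2^{1-n/2}\beta(\varphi)$. Since $a_0$ and $a_1$ are independent, the mean divergence for copy $l$ is at most $144\varepsilon^2\beta_l^2$.

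Given the settings, relative entropies add over copies. The settings are independent of $\chi_0,\chi_1$, so averaging completes the proof. $\square$

### 2. A local bound and proof of Theorem 3(i)

Light-cone arguments with random product bases were used in Ref. [5] to bound collision probabilities. Here we need to bound a square-root moment.

Take Haar-random factors. The function $F(\psi)=2^n|\langle\psi|\varphi\rangle|^2$ is a probability density, and $\beta=\mathbb E\sqrt F$. Let $F_A$ be its marginal on a set $A$ of qubits. If the reduced state of $\varphi$ on disjoint sets $A_1,A_2,\dots$ is a product, Jensen's inequality gives
$$
\beta\le\prod_i\mathbb E\sqrt{F_{A_i}}. \tag{C1}
$$

Suppose a traceless Hermitian $Q$ on $A$ has operator norm at most $1$ and $\langle\varphi|Q|\varphi\rangle\ge\frac12$. We claim that
$$
\mathbb E\sqrt{F_A}\le1-3^{-|A|}/50. \tag{C2}
$$
Let $t=\mathrm{tr}[Q\bigotimes_{i\in A}(|\psi_i\rangle\langle\psi_i|-I/3)]$. Each tensor factor has trace norm $1$, so $|t|\le1$. With $Q=\sum q_PP$, we have $t=\sum_Pq_P3^{|P|-|A|}\langle\psi|P|\psi\rangle$. The functions $\langle\psi|P|\psi\rangle$ are orthogonal and have mean square $3^{-|P|}$. Hence
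$$
\mathbb Et=0,\qquad\mathbb Et^2\le3^{-|A|},\qquad\mathbb E[tF_A]=3^{-|A|}\langle\varphi|Q|\varphi\rangle .
$$
Put $d^2=\mathbb E(\sqrt{F_A}-1)^2$. The identity $F_A-1=2(\sqrt{F_A}-1)+(\sqrt{F_A}-1)^2$ yields
$$
\tfrac12\,3^{-|A|}\le2\cdot3^{-|A|/2}d+d^2 .
$$
So $d\ge3^{-|A|/2}/5$, and Eq. (C2) follows from $\mathbb E\sqrt{F_A}=1-d^2/2$.

Now let $|\varphi\rangle=U^\dagger|x\rangle$, where $U$ has light-cone size at most $w$. The operator $(-1)^{x_i}U^\dagger Z_iU$ has expectation $1$ and acts on the set $A_i$ of inputs linked to output $i$. Let $A_i'$ be the set of outputs linked to $A_i$. Each $A_i'$ meets at most $w^4$ of the sets $A_j'$, so we can choose at least $n/w^4$ indices whose sets $A_i'$ are disjoint.

Since $|x\rangle$ is a product state, the reduced state of $\varphi$ on the corresponding sets $A_i$ is a product. Equations (C1) and (C2) give
$$
\beta\le\exp[-n3^{-w}/(50w^4)]. \tag{C3}
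$$
Apply Lemma 2, noting that $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. $\square$

### 3. Proof of Theorem 2

By Lemma 2, it suffices to show $\beta\le e^{-cn/3^k}$. Equation (C3) covers bounded $k$, so let $k$ exceed a large constant.

Single-qubit unitaries do not change $\beta$. We may thus assume that $\varphi$ is prepared by CZ gates on a graph of maximum degree at most $k$, from qubits with Bloch vectors $(a_i,0,b_i)$ and $a_i\ge0$. Let $S_i=X_i\prod_{j\sim i}Z_j$, and let $w_i\le k+1$ be its weight. Then
$$
\langle Z_i\rangle=b_i,\qquad\langle S_i\rangle=a_i,\qquad\langle S_iS_j\rangle=a_ia_j\quad(i\ne j).
$$
The reduced state on sets at mutual graph distance at least 3 is a product.

Call $i$ *exceptional* if some nonidentity Pauli of weight at most $k/2$, supported within distance 5 of $i$, has expectation of modulus at least $\frac12$. If at least $n/2$ vertices are exceptional, choose at least $n/[2(k+1)^{12}]$ of them at mutual distance at least 13. Equations (C1) and (C2) give
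$$
\beta\le\exp\big[-n3^{-k/2}/(100(k+1)^{12})\big]\le e^{-n/3^k}.
$$

Otherwise the set $J$ of nonexceptional vertices has size at least $n/2$. Call distinct vertices *close* if their distance is at most 4. For $i\in J$ we have $a_i>\sqrt3/2$, and hence $w_i>k/2$. For close $i,j\in J$, the product $S_iS_j$ also has weight greater than $k/2$.

Write the Bloch vector of $\psi_l$ as a uniform sign times a uniform axis $r_l$. Then $\beta$ is the average, over the axes, of the Bhattacharyya coefficient $\sum_s\sqrt{2^{-n}p(s)}$. Here $p$ is the outcome law when $\varphi$ is measured along these axes. Let $T_i$ be the mean under $p$ of the product of the outcomes on the support of $S_i$. Define
$$
\xi_i=r_i^x\prod_{j\sim i}r_j^z,\qquad\zeta_i=3^{w_i/2}|\xi_i| .
$$
Let $\mathcal E_i$ be the event that $\zeta_i>\zeta_j$ for all $j\in J$ close to $i$.

For fixed axes, no two vertices $i\in J$ satisfying $\mathcal E_i$ are close. Their outcome products are therefore independent, both under $p$ and under the uniform law. The coefficient between a sign of mean $T$ and a uniform sign is at most $1-T^2/8$, and discarding data cannot decrease the coefficient. Thus
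$$
\beta\le\mathbb E\exp\Big(-\sum_{i\in J}\mathbf 1_{\mathcal E_i}T_i^2/8\Big).
$$

Put $\Delta=(k+1)^5$. Let $\Phi(T)=T^2$ for $|T|\le1/\Delta$, and $\Phi(T)=2|T|/\Delta-1/\Delta^2$ otherwise. This function is even and convex, and it is at most $\min(T^2,2/\Delta)$ on $[-1,1]$. Set $Y_i=\mathbf 1_{\mathcal E_i}\Phi(T_i)/8$. Each axis affects at most $\Delta$ of the $Y_i$, and $\Delta Y_i\le1$.

The generalized Hölder inequality [15] states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^\Delta)^{1/\Delta}$ for nonnegative functions of independent variables, when each variable affects at most $\Delta$ functions. Therefore
$$
\beta\le\prod_{i\in J}(\mathbb Ee^{-\Delta Y_i})^{1/\Delta}\le\exp\Big(-\frac12\sum_{i\in J}\mathbb EY_i\Big). \tag{C4}
$$

To bound $\mathbb EY_i$, condition on the absolute values of all axis coordinates. This determines $\mathcal E_i$ and leaves the coordinate signs independent and uniform. Expanding $T_i$ in Pauli expectations shows that the conditional mean of $T_i\,\mathrm{sgn}\,\xi_i$ is $a_i|\xi_i|$. Jensen's inequality gives
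$$
\begin{aligned}
\mathbb EY_i&\ge\tfrac3{32}3^{-w_i}\,\mathbb E\big[\zeta_i^2\mathbf 1_{\mathcal E_i}\mathbf 1_{|\xi_i|\le1/\Delta}\big]\\
&\ge\tfrac3{32}3^{-w_i}\Big(1-\sum_{j\in J\text{ close to }i}\mathbb E\zeta_i\zeta_j-\Delta\,\mathbb E\zeta_i^2|\xi_i|\Big).
\end{aligned}
$$
The second line uses $\mathbb E\zeta_i^2=1$ and $\zeta_i^2\mathbf 1_{\zeta_j\ge\zeta_i}\le\zeta_i\zeta_j$.

Both remaining expectations factor over qubits. In $\mathbb E\zeta_i\zeta_j$, a qubit contributes $1$ where $S_i$ and $S_j$ agree, $\sqrt3/2$ where exactly one of them acts, and $2/\pi$ where both act and differ. Hence $\mathbb E\zeta_i\zeta_j\le(\sqrt3/2)^{k/2}$. Likewise, $\mathbb E\zeta_i^2|\xi_i|=(3/4)^{w_i}\le(3/4)^{k/2}$.

At most $\Delta$ vertices are close to $i$, so the bracket is at least $\frac12$ for large $k$. Then $\mathbb EY_i\ge3^{-k}/64$, and Eq. (C4) gives $\beta\le\exp(-n3^{-k}/256)$. $\square$

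### 4. Proof of Theorem 3(ii)

Use Pauli eigenstates in the definition of $\beta$. For a uniform choice of Pauli axes, call a stabilizer of $\varphi$ *visible* if each of its factors is $I$ or the chosen axis. Let $r$ be the dimension of the visible subgroup. The outcomes along these axes are uniform on $2^{n-r}$ strings, so $\beta=\mathbb E2^{-r/2}$.

Put $w=k+1$. The mean degree is at most $k$, so there are $m\ge n/w$ independent stabilizers of weight at most $w$. Let $\ell$ of them be visible, and set $s=m3^{-w}/4$. Since $\mathbb E\ell\ge4s$ and $\ell\le m$, we have $\Pr[\ell\ge2s]\ge3^{-w}/2$.

If $\ell\ge2s$, choose $\lceil2s\rceil$ of these visible stabilizers. Their supports cover at most $w\lceil2s\rceil$ qubits. After changing $j$ axes on these qubits, a subgroup of codimension at most $j$ in their span is still visible. Reaching $r<s$ thus requires at least $\lceil2s\rceil/2$ changes there. So the convex distance to the event $\{r<s\}$ is at least $\sqrt{s/(2w)}$.

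For product measures, Talagrand's inequality [16] states that $\Pr[\mathcal A]\Pr[d_{\mathrm{conv}}(\cdot,\mathcal A)\ge t]\le e^{-t^2/4}$. It gives
$$
\beta\le2^{-s/2}+2\cdot3^we^{-s/(8w)}\le3^{w+1}\exp[-n3^{-w}/(32w^2)].
$$
Lemma 2 completes the proof. $\square$

### 5. Proof of Theorem 3(iii)

Let $m=\lfloor n/(1600k)\rfloor$. If $m=0$, apply Lemma 2 with $\beta\le1$.

Otherwise draw $m$ distinct qubits in random order and fix all others to $|0\rangle$. There is no initial layer, so CZ gates touching the fixed qubits act trivially. For each draw we obtain a nonadaptive scheme on $m$ qubits that uses the induced subgraphs and estimates fidelities to the same accuracy.

Fix one graph. Call a drawn vertex *bad* if its degree exceeds $40k$ or it is adjacent to an earlier vertex that is not bad. Given the past, this has probability at most
$$
\frac{n/40+40km}{n-m}\le\frac1{16}.
$$
The drawn vertices that are not bad form an independent set.

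Suppose $j$ vertices are bad, and expand them in the computational basis. This writes each basis vector as a combination of product states whose coefficients have absolute sum at most $2^{j/2}$. With Haar-random factors, a product state has $\beta=(2\sqrt2/3)^m$. The triangle inequality gives $\beta^2\le2^j(8/9)^m$.

The mean of this bound over the draw is at most $(17/16)^m(8/9)^m=(17/18)^m$. Averaging Lemma 2 over the draw proves the claim. $\square$
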